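# A Short Proof of the Comfort Band Theorem for Packetized Direct Load Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packetized direct load control (PDLC) flattens the demand of a pool of air conditioners by running the same number of them in every time interval. The central theorem of Zhang and Baillieul says that, for short enough intervals, this can be done while every room stays in its comfort band, provided the rooms start in their bands with average temperature close to the average set point. We prove it by sorting the rooms once and bounding two partial sums. The setting is theirs: identical first-order units, constant outside temperature, an integer packet budget that balances the heat gain, and reachable bands placed according to that budget. The proof covers their whole range of packet lengths, names the allocation, and quantifies how close the average must be. With a longer look-ahead, the same sorting rule proves their theorem on steering the rooms into the bands, for attainable set points, short packets and long enough horizons. This second proof needs neither linearization nor rounding.

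## I. Introduction

Thermostats that switch independently sometimes switch together, and the grid must hold reserves against the resulting spikes. Since a room stores heat, an operator can shift the running times of its air conditioner without disturbing the occupants. In the PDLC mechanism of Zhang and Baillieul [1], the operator hands out a fixed number $m$ of *packets* in each interval, and each packet runs one unit for that interval. Total consumption is then constant. What needs proof is that the occupants remain comfortable.

There are three theorems in [1]. The first gives convergence of the average temperature. The second and main one keeps every room in its comfort band once all the rooms are there. The third brings them there. The main theorem is derived from two lemmas. One is proved by contradiction, using critical temperatures and a monotonicity argument in the packet length, and the details of the other are omitted. The third theorem is obtained by linearizing the dynamics, rounding each room's demand to an integer, and scheduling those integers by a further induction. A later paper by the same authors [2] quotes a variant of the main theorem without proof. We know of no other proof of it.

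Several lines of work use related ideas. Scheduling of thermal zones under a cap on peak demand is studied in [3], and safe coordination of large collections of switched loads in [4] and [5]. The priority stack controller of [6] ranks thermostatic loads by temperature distance. Serving the largest remaining need first is the rule used for integer demands in [1, Sec. VI] and [7], and it is akin to the greedy rule for chairman assignment [8]. Bounding the outcome of a greedy schedule by looking at a last assignment goes back to Graham [9].

Our aim is to reduce the analysis of PDLC to one rule: *serve the $m$ rooms that would be warmest, relative to their bands, if they received no more packets.* Looking one interval ahead gives the main theorem in two lines of inequalities, assuming only that no room is forced out of its band regardless of control. Looking ahead to a distant deadline gives the third theorem, when each set point is attainable. Ranking loads is not new, and the count over $m+1$ rooms comes from [1, Lemma 1]. The contribution is the short, complete argument that ranking by forecasts allows. No result of [1] or of any other paper is used.

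Sections II and III give the mechanism and the thermal model. Section IV treats the average temperature, and Section V proves the main theorem. Section VI, on which the main theorem does not depend, treats entry into the bands. Section VII concludes. Theorems are numbered as in [1].

## II. The PDLC Setup

We use the setting of [1], which consists of the following points.

(1) There are $N_c$ rooms with identical on/off air conditioners, and time is divided into intervals of length $\Delta t$. At time $k$ the operator observes each temperature $T_k^i$. Room $i$ is then either *served* with a packet ($u_k^i=1$) or left *idle* ($u_k^i=0$).

(2) Room $i$ has set point $T_{set}^i$. The outside temperature $T_{out}$ and the temperature gain $T_g>0$ of a unit are constant. Exactly
$$m=\sum_{i=1}^{N_c}\frac{T_{out}-T_{set}^i}{T_g}\tag{1}$$
rooms are served in each interval. This number is taken to be an integer with $1\le m\le N_c-1$.

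(3) The comfort band of room $i$ is $(T_{min}^i,T_{max}^i)=(T_{set}^i-\Delta_2,\;T_{set}^i+\Delta_1)$. All bands have the same width $\Delta>0$, divided as
$$\Delta_1=\frac{N_c-m}{N_c}\,\Delta,\qquad \Delta_2=\frac{m}{N_c}\,\Delta.\tag{2}$$

## III. Thermal Model

Each room follows the Ihara–Schweppe model [10], $\tau\,dT/dt=T_{out}-T-T_gu$, with time constant $\tau>0$. Its exact solution over one interval is
$$T_{k+1}^i=\rho T_k^i+aT_{out}-bu_k^i,\qquad \rho=e^{-\Delta t/\tau},\quad a=1-\rho,\quad b=aT_g.\tag{3}$$
Thus an idle room moves part of the way toward $T_{out}$, and a served room moves part of the way toward $T_{out}-T_g$.

In [1, Sec. III] each unit has a duty cycle with finite positive on and off times. This means that
$$T_{out}-T_g<T_{min}^i<T_{max}^i<T_{out}\quad\text{for all } i.\tag{4}$$
The theorems of [1] leave this condition implicit. For the main theorem we need only the weaker condition
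$$T_{out}-T_g\le T_{max}^i\quad\text{and}\quad T_{min}^i\le T_{out}\quad\text{for all } i.\tag{A}$$
Condition (A) cannot be dropped. Under any control, temperatures approach the interval $[T_{out}-T_g,T_{out}]$, so a room that violates (A) eventually leaves its band. In Section VI we use another consequence of (4), namely that the set points are attainable:
$$T_{out}-T_g<T_{set}^i<T_{out}\quad\text{for all } i.\tag{B}$$

## IV. Transient Operation

Let $E_k=\sum_i(T_k^i-T_{set}^i)$ be the total deviation from the set points.

**Theorem 1.** If $m$ rooms are served in each interval, then $E_{k+1}=\rho E_k$. Hence the average temperature converges to the average set point.

*Proof:* Subtract $T_{set}^i$ from (3) and sum over $i$. By (1), $E_{k+1}=\rho E_k+amT_g-bm=\rho E_k$. $\blacksquare$

This is the computation of [1], where the pool is said to be in *steady state thermal equilibrium* (SSTE) once $|E_k|$ is sufficiently small. The later proofs in [1] take $E_k=0$. We allow a nonzero value.

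## V. Steady State Operation

Call $z_k^i=T_k^i-T_{min}^i$ the *height* of room $i$. A room is in its band exactly when its height lies in $(0,\Delta)$. By (2),
$$\sum_i z_k^i=m\Delta+E_k.\tag{5}$$
The *forecast* of room $i$ is $y_k^i=\rho T_k^i+aT_{out}-T_{min}^i$. The room's next height is $y_k^i$ if it is idle and $y_k^i-b$ if it is served. With $r^i=T_{out}-T_{max}^i$ and $c^i=T_{min}^i+T_g-T_{out}$, the definition can be written in either of the forms
$$y_k^i-\Delta=\rho(z_k^i-\Delta)+ar^i,\qquad y_k^i-b=\rho z_k^i-ac^i.\tag{6}$$

Let $R$ be the sum of the $m+1$ largest $r^i$, and let $C$ be the sum of the $N_c-m+1$ largest $c^i$. The limits on the packet length are
$$\delta=\tau\ln(1+\Delta/R),\qquad \gamma=\tau\ln(1+\Delta/C),$$
with $\delta=\infty$ if $R\le0$ and $\gamma=\infty$ if $C\le0$. Since $a/\rho=e^{\Delta t/\tau}-1$, the condition $\Delta t<\min\{\delta,\gamma\}$ says exactly that
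$$\epsilon:=\Delta-\frac a\rho\max\{R,C\}>0.$$

**Theorem 2.** Assume (A) and $0<\Delta t<\min\{\delta,\gamma\}$. Suppose that at time $k^\star$ every room is in its band and the pool is in SSTE, in the sense that $|E_{k^\star}|<\epsilon$. In each interval serve the $m$ rooms with the largest forecasts, breaking ties arbitrarily. Then $T_k^i\in(T_{min}^i,T_{max}^i)$ for all $i$ and all $k\ge k^\star$.

*Proof:* By Theorem 1, $|E_k|$ does not increase, so it suffices to treat one interval. Drop the index $k$ and number the rooms so that $y^1\ge\dots\ge y^{N_c}$, with rooms $1,\dots,m$ served. The heights lie in $(0,\Delta)$, so (5) gives $\sum_{i\le m+1}z^i\le m\Delta+E$ and $\sum_{i\ge m}z^i\ge\Delta+E$. Summing (6) and using $|E|<\epsilon$, we get
$$(m+1)(y^{m+1}-\Delta)\le\sum_{i\le m+1}(y^i-\Delta)\le\rho(E-\Delta)+aR<0,$$
$$(N_c-m+1)(y^m-b)\ge\sum_{i\ge m}(y^i-b)\ge\rho(\Delta+E)-aC>0.$$
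Hence every idle room ends at height $y^i\le y^{m+1}<\Delta$, and every served room ends at height $y^i-b\ge y^m-b>0$. The opposite edges cannot be reached, because an idle room moves part of the way toward $T_{out}\ge T_{min}^i$ and a served room moves part of the way toward $T_{out}-T_g\le T_{max}^i$. $\blacksquare$

**Remark 1.** The two lemmas of [1] treat the two edges of the band separately, so one must still check that a single allocation respects both. Sorting makes that check unnecessary, since both inequalities concern the same list. Temperatures are monotone within an interval, so the rooms also stay in their bands between decision times.

**Remark 2.** No packet lengths have been lost. Under (2), equation (24) of [1] reads
$$e^{-\delta/\tau}=\frac{\sum_{i\in S}r^i}{\Delta+\sum_{i\in S}r^i},$$
where $S$ is a set of $m+1$ rooms. This set is not known in advance, and its worst choice gives our $\delta$. No formula for $\gamma$ is given in [1], but under (4) neither limit can be increased, whatever allocation is used.

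To see this, first let $\Delta t>\delta$. Take $z^i=\Delta(1-r^i/R)$ on a set of $m+1$ rooms attaining $R$, and $z^i=0$ elsewhere. By (6), these $m+1$ rooms have $y^i-\Delta=r^i(a-\rho\Delta/R)>0$, so all of them need a packet.

Next let $\Delta t>\gamma$. Take $z^i=\Delta c^i/C$ on a set of $N_c-m+1$ rooms attaining $C$, and $z^i=\Delta$ elsewhere. The rooms in that set have $y^i-b=c^i(\rho\Delta/C-a)<0$, so at most $m-1$ rooms can accept a packet.

In both cases $E=0$. Replacing each $z^i$ by $(1-\eta)z^i+\eta\Delta_2$, with small $\eta>0$, puts all rooms inside their bands while preserving $E=0$ and the strict inequalities.

## VI. From SSTE to Steady State

It remains to bring the rooms into their bands. Call the starting time $0$ and fix a deadline $N\ge1$. The starting state is arbitrary, so SSTE is included as a special case. In this section the forecast looks ahead to the deadline:
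$$y_k^i=T_{out}+\rho^{N-k}(T_k^i-T_{out})-T_{min}^i,\qquad 0\le k\le N.$$
This is the height that room $i$ would have at time $N$ if it received no further packets. In particular $y_N^i=z_N^i$. By (3),
$$y_{k+1}^i=y_k^i-w_ku_k^i,\qquad w_k=b\rho^{N-1-k},\tag{7}$$
where $0<w_0\le\dots\le w_{N-1}=b$. The *deadline rule* serves the $m$ rooms with the largest forecasts in each interval $k=0,\dots,N-1$.

**Lemma 1.** Under the deadline rule there is a number $\lambda$ such that $z_N^i\le\lambda$ for every room that is idle at least once, and $z_N^i\ge\lambda-b$ for every room that is served at least once.

*Proof:* Let $\lambda_k$ be the $m$-th largest forecast at time $k$, and put $\lambda=\lambda_{N-1}$. In interval $k$ each forecast falls by $0$ or $w_k$, so $\lambda_k-w_k\le\lambda_{k+1}\le\lambda_k$. If $l$ is the last interval in which room $i$ is idle, then
$$z_N^i=y_l^i-\sum_{k=l+1}^{N-1}w_k\le\lambda_l-\sum_{k=l}^{N-2}w_k\le\lambda.$$
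If $l$ is the last interval in which room $i$ is served, then $z_N^i=y_l^i-w_l\ge\lambda_l-b\ge\lambda-b$. $\blacksquare$

**Theorem 3.** Assume (B) and
$$0<\Delta t\le\min\{\Delta_1,\Delta_2\}\,\tau/T_g.\tag{8}$$
For any initial temperatures and every sufficiently large $N$, the deadline rule gives $T_N^i\in(T_{min}^i,T_{max}^i)$ for all $i$. It uses exactly $m$ packets in each interval, and hence $mN$ in total.

*Proof:* Let $N\to\infty$. By (5) and Theorem 1, the average height at time $N$ tends to $\Delta_2$. By (B), the final height of a room that is never served would tend to $T_{out}-T_{min}^i>\Delta_2$, and that of a room that is always served would tend to $T_{out}-T_g-T_{min}^i<\Delta_2$. So for large $N$, the room that ends highest has been idle at least once, and the room that ends lowest has been served at least once. By Lemma 1, all final heights then lie in $[\lambda-b,\lambda]$, and so within $b$ of their average. Therefore
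$$|T_N^i-T_{set}^i|\le b+\rho^N|E_0|/N_c.$$
Since $b<T_g\Delta t/\tau\le\min\{\Delta_1,\Delta_2\}$, the right side is less than $\min\{\Delta_1,\Delta_2\}$ for large $N$. $\blacksquare$

**Remark 3.** Condition (8) is the bound obtained in [1] for the linearized dynamics. The horizon $N$ is left unspecified there. Some restriction on it is necessary, because a room far from its band needs time to reach it.

For sufficiently short packets and small $|E_N|$, that is the only obstruction. In place of (B) and (8), suppose that $b\max\{m,N_c-m\}+|E_N|<\Delta$ and that each room, controlled on its own, could be in its band at time $N$. Then a room that is always served ends below $\Delta$, and one that is never served ends above $0$. The deadline rule succeeds for this $N$:

- If $z_N^j\ge\Delta$, then room $j$ is idle in some interval and $\lambda\ge\Delta$. The $m$ rooms served in that interval end at height at least $\Delta-b$, and all remaining heights are positive. So (5) gives $m\Delta+E_N\ge\Delta+m(\Delta-b)$, a contradiction.
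- If $z_N^j\le0$, then room $j$ is served in some interval and $\lambda\le b$. The $N_c-m$ rooms idle in that interval end at height at most $b$, and the remaining $m-1$ heights are below $\Delta$. So $m\Delta+E_N\le(N_c-m)b+(m-1)\Delta$, again a contradiction.

The three theorems combine as follows. Assume (B), which implies (A), and let $\Delta t<\min\{\delta,\gamma\}$ satisfy (8). From any initial state, choose $N$ so large that Theorem 3 applies and $\rho^N|E_0|<\epsilon$. Use the deadline rule until time $N$ and the one-interval forecast afterwards. Consumption is constant throughout, and every room stays in its band from time $N$ on.

## VII. Conclusions and Future Work

Under the necessary condition (A), the comfort band theorem of [1] follows from one sorted list and two partial sums, over its full range of packet lengths and with an explicit tolerance for SSTE. For attainable set points, short packets and long enough horizons, the same rule brings the rooms into their bands under the exact dynamics.

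We have treated only the deterministic model in which the three theorems are stated, and not the disturbances discussed in [1, Sec. VII]. The proofs also use the common values of $\tau$ and $T_g$, which make a packet worth the same in every room. It would be useful to find an equally short argument for pools of unequal units.
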